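# Learning Wasserstein Task Similarity at the Oracle Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A multitask learner has to find out which of its tasks are related. The usual method estimates a distance between every two tasks and turns the estimates into weights for the task losses. For the Wasserstein distance, estimating one distance from two samples is nearly as hard as learning a task alone, so the resulting guarantees do not improve with the number of tasks. We remove this obstacle with a polynomial-time algorithm that trains all pairwise critics jointly on shared Lipschitz features. It applies to any compact metric space and has no tuning parameters. For every task, its weights match the bound of an oracle that knows the true distances, up to a universal factor and a dimension-free additive price. It also estimates every entry of the distance matrix to the corresponding accuracy. If there are $T$ tasks with $m$ observations each and the oracle pools $n$ tasks, the price is of order $\sqrt{T/(nm)}+\log(Tm)/\sqrt m$. Under the bipartite planted clique conjecture, no polynomial-time method can lower the exponent of $T/n$. For doubling families of tasks, we replace $T/n$ by a constant.

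## 1 Introduction

Many learning problems come as a large collection of small data sets, one for each hospital, user or product category. Multitask learning (MTL) lets each task borrow observations from the others. Borrowing from a similar task lowers the variance, and borrowing from a dissimilar one adds bias. The learner must therefore decide, from the same small data sets, which tasks are alike.

Shui et al. [2019] proposed a general scheme for this. Each task minimizes a weighted sum of all the task losses, and an adversarial critic measures the distance between each pair of tasks. The weights are chosen by minimizing a generalization bound in which these distances appear. With $m$ observations per task in dimension $s>2$, their Wasserstein bound contains a term of order at least $m^{-1/s}$ for every choice of weights. This is already the error of learning a Lipschitz predictor from one task alone. Better two-sample estimators cannot repair it, since their worst-case error is at least of order $(m\log m)^{-1/s}$ [Niles-Weed and Rigollet, 2022].

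Two questions remain. Can the similarity of tasks be learned *more accurately* than a single task can? And can an *efficient* algorithm draw from learned similarities the benefit that it would draw from the true ones?

We answer both questions positively, without assuming any model of how the tasks are related. A critic that separates two tasks also separates their neighbours, so it can be trained on the data of two whole neighbourhoods. The neighbourhoods are unknown, but we show that a convex penalty, which charges the critics for the features they use, finds such critics anyway. This gives an oracle inequality for every task and an entrywise estimate of the whole Wasserstein matrix. We then show that the exponent in the additive price is optimal among efficient algorithms, assuming the bipartite planted clique conjecture, and that the price almost disappears for doubling families of tasks.

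## 2 Related Work

**Multitask learning (MTL).** Bounds for pooled and weighted losses go back to Crammer et al. [2008] and Ben-David et al. [2010]. Pentina and Lampert [2017], Konstantinov and Lampert [2019] and Shui et al. [2019] choose weights from two-sample divergence estimates. Mansour et al. [2021] select weights on the target sample, at a price of about $\sqrt{T/m}$. Their benchmark uses the discrepancy to a mixture and is stronger than ours, but their general algorithm searches a cover of the simplex, which is exponential in $T$. Efficient methods are known for means in Hilbert space [Blanchard et al., 2024] and for mixtures of linear regressions [Kong et al., 2020]. Deng and Qiao [2024] show that jointly fitting a few hypotheses to many tasks is sample-efficient but NP-hard. Hanneke and Kpotufe [2022], Hanneke and Xu [2026] and Chakraborty and Maity [2026] prove statistical limits on adaptation to unknown similarity in other models.

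**Similarity metrics and untrusted data.** Rates for empirical measures in Wasserstein distance are given by Dudley [1969] and Weed and Bach [2019]. Learning from untrusted batches [Qiao and Valiant, 2018] has efficient solutions in total variation when most batches are relevant [Chen et al., 2020; Jain and Orlitsky, 2020]. The closest algorithms to ours allow only $n$ of $T$ points to be relevant, in the Euclidean norm [Charikar et al., 2017] or in strongly convex norms [Steinhardt et al., 2018]. They tolerate adversarial data, which we do not consider. However, their error multiplies the whole spread of the relevant points, heterogeneity included, by a power of $T/n$. In our bound, $T/n$ affects only a dimension-free additive term. To our knowledge, no earlier efficient method has this property for the Wasserstein distance.

Several of our ingredients are borrowed. Coupling many models through a factorization penalty appears in Argyriou et al. [2008] and Charikar et al. [2017]. Grothendieck-type inequalities control semidefinite relaxations in Guédon and Vershynin [2016] and Steinhardt et al. [2018]. Our last selection step is the method of Yatracos [1985]. The hardness proof uses transformations from Ma and Wu [2015] and Brennan et al. [2018].

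## 3 Preliminaries

Task $t\in[T]=\{1,\dots,T\}$ is a distribution $P_t$ of pairs $z=(x,y)$, with $x$ in a normed space and $y\in[0,1]$. Each task supplies $m$ observations, and all observations are independent. The hypothesis family $\mathcal H$ consists of $K$-Lipschitz functions with values in $[0,1]$, and the risk is $R_t(h)=\mathbb E_{P_t}|h(x)-y|$.

Let $\hat P_i$ be the empirical distribution of task $i$. For *relation coefficients* $\alpha$ in the simplex $\Delta^T$, put
$$\hat P_\alpha=\sum_i\alpha_i\hat P_i,\qquad \hat R_\alpha(h)=\mathbb E_{\hat P_\alpha}|h(x)-y| .$$
The effective sample size is $m/\|\alpha\|_2^2$. It equals $nm$ when $\alpha$ is uniform on $n$ tasks.

We write $Pf$ for $\int f\,dP$ and $\mathrm{Lip}(f)$ for the Lipschitz constant of $f$. The letter $C$ denotes absolute constants that may change from line to line. For a confidence parameter $\delta\in(0,1)$, let $\Lambda=\log(4Tm/\delta)$.

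## 4 Similarity Measures

**Wasserstein distance.** Following Courty et al. [2017], we compare the joint distributions of inputs and labels. Let $\mathcal Z$ be a compact set containing the supports of all tasks, with the metric $\rho(z,z')=\min\{1,K\|x-x'\|+|y-y'|\}$. Put
$$W_1(P,Q)=\max_{\mathrm{Lip}(f)\le1}(P-Q)f,\qquad W_{t,i}=W_1(P_t,P_i).$$
A 1-Lipschitz function on $\mathcal Z$ is called a *critic*. The loss of every $h\in\mathcal H$ is a critic, so any minimizer $\hat h$ of $\hat R_\alpha$ over $\mathcal H$ satisfies
$$R_t(\hat h)-\inf_{h\in\mathcal H}R_t(h)\le 2W_1(P_t,\hat P_\alpha).\tag{1}$$

Shui et al. [2019] use the input marginals $\mathcal D_t$ and the joint error $\lambda_{t,i}=\inf_h\{R_t(h)+R_i(h)\}$. Our distance is never larger than their similarity term:
$$W_{t,i}\le 2K\,W_1(\mathcal D_t,\mathcal D_i)+\lambda_{t,i}.$$
Indeed, couple the inputs optimally and use $|y-y'|\le|y-h(x)|+K\|x-x'\|+|h(x')-y'|$. We do not assume that $\lambda_{t,i}$ is small.

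Apart from statements about risk, our upper bounds hold on any compact metric space $(\mathcal Z,\rho)$ of diameter at most one. For the discrete metric, $W_1$ is the total variation distance.

**Oracle bound.** Let $N_j$ be the smallest size of a $2^{-j}$-net of $\mathcal Z$. The standard chaining bound for the Wasserstein error of $n$ observations is, up to a constant,
$$w(n)=\inf_{J\ge0}\Big\{2^{-J}+\frac1{\sqrt n}\sum_{j=1}^J2^{-j}\sqrt{N_j}\Big\}.\tag{2}$$
The function $w(n)$ is nonincreasing and $\sqrt n\,w(n)$ is nondecreasing. If $N_j=O(2^{js})$ with $s>2$, we say that $\mathcal Z$ has dimension $s$; then $w(n)=O(n^{-1/s})$. If $\mathcal Z$ is finite, $w(n)\le\sqrt{|\mathcal Z|/n}$.

An oracle that knows the matrix $W$ can choose the coefficients of task $t$ to minimize
$$\mathcal E_t(\alpha)=\sum_i\alpha_iW_{t,i}+w\big(m/\|\alpha\|_2^2\big).$$
This is our benchmark.

## 5 Theoretical Guarantees

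Algorithm 1, described in Section 6, sees only the distances between observed points. It is not given $W$, $w$ or $\delta$. It forms the $\hat P_i$ from the first quarter of each sample. Its accuracy on task $t$ is governed by
$$\varepsilon_t=\min_{\alpha\in\Delta^T}\Bigg\{\underbrace{\sum_i\alpha_iW_{t,i}}_{\text{True task distance}}+\underbrace{w\Big(\frac m{\|\alpha\|_2^2}\Big)}_{\text{Pooled complexity}}+\underbrace{\frac{(T\|\alpha\|_2^2)^{1/2}+\Lambda}{\sqrt m}}_{\text{Price of learning similarity}}\Bigg\}.\tag{3}$$

**Theorem 1.** *Algorithm 1 runs in polynomial time and returns coefficients $\hat\alpha_1,\dots,\hat\alpha_T$. For any $P_1,\dots,P_T$, with probability at least $1-\delta$,*
$$W_1(P_t,\hat P_{\hat\alpha_t})\le C\varepsilon_t\qquad\text{for all }t .$$
*On this event, any minimizer of $\hat R_{\hat\alpha_t}$ over $\mathcal H$ has excess risk at most $2C\varepsilon_t$ on task $t$.*

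The three terms have the following meaning.

- The distance term involves the true distances. Empirical distances can be of order $m^{-1/s}$ even between identical tasks.
- The complexity of $\mathcal Z$ enters only at the effective sample size. The single-task term $w(m)$ is gone.
- The price does not depend on $\mathcal Z$. For weights uniform on $n$ tasks it is $\sqrt{T/(nm)}+\Lambda/\sqrt m$, whatever the other $T-n$ tasks are.

The same algorithm estimates the similarities themselves.

**Theorem 2.** *Algorithm 1 also returns a matrix $\hat W$. On the event of Theorem 1, for all $t,i$,*
$$-C(\varepsilon_t+\varepsilon_i)\le\hat W_{t,i}-W_{t,i}\le C\sqrt{\Lambda/m}.$$

The factor $T\|\alpha\|_2^2$ is the cost of finding a small group among many tasks. It can be avoided when the search can be narrowed gradually. Let $B_t(r)=\{i:W_{t,i}\le r\}$. Call the tasks *$\kappa$-doubling* if $|B_t(2r)|\le\kappa|B_t(r)|$ for all $t$ and $r>0$.

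**Theorem 3.** *There are an absolute constant $a$ and a polynomial-time algorithm, which is not given $\kappa$, with the following property. On any $\kappa$-doubling family it returns weighted empirical distributions $Q_t$ such that, with probability at least $1-\delta$, for all $t$,*
$$W_1(P_t,Q_t)\le C\Big(\min_\alpha\mathcal E_t(\alpha)+\frac{\kappa^a+\Lambda}{\sqrt m}\Big).$$

For general families, the price cannot be polynomially improved under the following assumption.

**Bipartite planted clique conjecture** [Brennan and Bresler, 2020]. Let $T$ and $p$ be polynomially related, $k=o(\sqrt T)$ and $k'=o(\sqrt p)$. No randomized polynomial-time test distinguishes, with error probability tending to zero, a uniformly random $T\times p$ binary matrix from one in which a uniformly random $k\times k'$ submatrix has been set to ones.

**Theorem 4.** *Assume this conjecture and fix $\beta\in(0,1/2)$. Let $\varepsilon_t^\beta$ be (3) with the exponent $1/2$ of $T\|\alpha\|_2^2$ replaced by $1/2-\beta$, and let $\delta=1/T$. No polynomial-time learner guarantees, with probability $1-\delta$, excess risk at most $T^{\beta/20}\varepsilon^\beta_t$ on all tasks. This holds even for binary labels, with $\mathcal H$ the family of all 1-Lipschitz predictors. Likewise, no polynomial-time estimator guarantees $|\hat W_{t,i}-W_{t,i}|\le T^{\beta/20}(\varepsilon_t^\beta+\varepsilon_i^\beta)$ for all pairs with that probability.*

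**Remark.** A standard argument shows that the benchmark itself is sharp. Take inputs in $[0,1]^s$ with the sup norm, and all 1-Lipschitz predictors. Tell the learner bounds $\omega_i\ge W_{t,i}$, with $\omega_t=0$, and let
$$e=\min_\alpha\Big\{\sum_i\alpha_i\omega_i+(m/\|\alpha\|_2^2)^{-1/s}\Big\}\le1.$$
The tasks with $\omega_i<e/2$ have at most $(2/e)^s$ observations in total. Give all tasks uniform inputs on the grid of spacing $\sigma=1/\lceil4/e\rceil$. Give the tasks with $\omega_i<e/2$ one common uniformly random labelling with values in $\{0,\sigma\}$, and give the others the label $0$. The bounds $\omega_i$ hold, the labelling is 1-Lipschitz, and at least half of its values are never observed. Every learner therefore has expected excess risk at least $\sigma/4\ge e/20$ on task $t$.

## 6 Adversarial Critics with Shared Features

We cut each sample into four equal blocks. From here on, in Algorithm 1 and its analysis, $m$ denotes the block size. This changes only constants, by the monotonicity properties of $w$. The distributions $\hat P_i$ come from block 1. Let $V$ be the set of all block 1 points, and fix $o\in V$.

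### 6.1 Critic update

Let $F=(f_e)$ be a finite family of functions on $V$ that vanish at $o$. Its *feature cost* is
$$\gamma(F)=\inf\Big\{\big(\textstyle\sum_e\|u_e\|_2^2\big)^{1/2}:\ f_e=\langle u_e,\Phi(\cdot)\rangle,\ \ \Phi:V\to\mathbb R^k\text{ 1-Lipschitz},\ \Phi(o)=0\Big\},$$
where $k$ is arbitrary. Thus the $f_e$ are linear heads on one feature extractor $\Phi$. View $F$ as a matrix with rows $f_e$. Passing to Gram matrices and rescaling shows that $\gamma(F)$ is the minimum of $(\operatorname{tr}A+b)/2$ over $A$, $B$ and $b\ge0$ such that
$$\begin{pmatrix}A&F\\F^\top&B\end{pmatrix}\succeq0,\qquad B_{oo}=0,\qquad B_{zz}+B_{z'z'}-2B_{zz'}\le b\,\rho(z,z')^2 .$$
So $\gamma$ is computed by a semidefinite program. It is convex and homogeneous, hence subadditive. Replacing members of $F$ by zero does not increase it, and $d$ copies of one critic cost at most $\sqrt d$.

Given a set $E$ of ordered pairs of tasks, a group size $n$ and a threshold $\theta$, we solve
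$$\begin{aligned}\max_{(c_e,f_e)_{e\in E}}\quad&\sum_{e\in E}c_e-\frac{\sqrt n}{32}\sum_{t=1}^T\big(\gamma(f_{t,\cdot})+\gamma(f_{\cdot,t})\big)\\ \text{s.t.}\quad&\mathrm{Lip}(f_e)\le c_e\le1,\quad f_e(o)=0,\quad(\hat P_t-\hat P_i)f_e\ge\theta c_e\quad\text{for }e=(t,i)\in E.\end{aligned}\tag{4}$$
Here $f_{t,\cdot}$ and $f_{\cdot,t}$ are the families indexed by the pairs of $E$ that start and end at $t$. The variable $c_e$ is a fractional claim that the pair $e$ is at distance at least $\theta$.

Program (4) maximizes a concave function over a polytope containing zero. The ellipsoid method [Grötschel et al., 1988] finds a feasible point whose value is nonnegative and within $1/4$ of the optimum. This takes time polynomial in $T$, $m$ and the bit length of the distances. We call any such point a *solution*.

Extend each $f_e$ to $\mathcal Z$ by
$$\bar f_e(z)=\min_{v\in V}\{f_e(v)+\mathrm{Lip}(f_e)\rho(z,v)\},$$
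which preserves its Lipschitz constant. When $c_e>0$, the function $g_e=\bar f_e/c_e$ is a critic.

### 6.2 Relation coefficient update

The algorithm collects a list $\mathcal L$ of critics. With $\hat P_i^{(3)}$ the empirical distributions of block 3, set
$$\hat W_{t,i}=\max_{g\in\mathcal L}\big|(\hat P_t^{(3)}-\hat P_i^{(3)})g\big|.\tag{5}$$
For each $n\in[T]$, let $\alpha_{t}^{(n)}$ be uniform on the $n$ tasks with the smallest $\hat W_{t,i}$. Task $t$ chooses among the $T$ distributions $\hat P_{\alpha_t^{(n)}}$ by minimum distance selection on its block 4 (Lemma 2 below). The chosen coefficients are $\hat\alpha_t$.

### 6.3 Training algorithm

At least half of the claimed mass in a solution of (4) turns out to be nearly correct. The other half may contain exactly the pairs that a given task needs. We therefore check the claims on fresh data, set the best ones aside, and solve again.

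> **Algorithm 1: Learning task similarity**
>
> 1. Set $\mathcal L=\{0\}$.
> 2. For each $n\in[T]$ such that $q:=\lceil8\sqrt{T/n}\rceil\le m/4$, and each $\theta\in\{1/m,2/m,\dots,1\}$, do one *run*. Cut block 2 into $4q$ folds of $\lfloor m/(4q)\rfloor$ observations per task. Let $E$ be the set of all ordered pairs of distinct tasks, and perform the following *phase* four times.
>    - (a) Set $E_0=E$.
>    - (b) Solve (4) on $E$ and let $M=\sum_ec_e$.
>    - (c) If $M>2|E_0|/q$, take a fold not yet used in this run. Score each $e=(t,i)$ with $c_e>0$ by the estimate of $(P_t-P_i)g_e$ on this fold. *Retire* the $\lceil M/2\rceil$ pairs of highest score: remove them from $E$ and add their critics to $\mathcal L$. Go to (b).
>    - (d) Otherwise *discard* from $E$ all pairs with $c_e<1/2$, and end the phase.
> 3. Return $\hat W$ and $\hat\alpha_1,\dots,\hat\alpha_T$ as in Section 6.2.

Each execution of (c) retires more than $|E_0|/q$ pairs. A phase therefore uses fewer than $q$ folds, and the total running time is polynomial. Also $|\mathcal L|\le T^3m+1$.

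## 7 Examples

In this section $\mathcal Z$ has fixed dimension $s>2$, and $\delta$ is fixed.

### 7.1 Hidden groups

Suppose that task $t$ belongs to an unknown group of $n$ tasks with diameter at most $r$. No separation from the other tasks is needed. Theorem 1 gives excess risk
$$O\Big(r+(nm)^{-1/s}+\sqrt{T/(nm)}+\Lambda/\sqrt m\Big).$$
If each of two tasks has $\Omega(T)$ unidentified copies, Theorem 2 estimates their distance to within $O((Tm)^{-1/s}+\Lambda/\sqrt m)$. For $T\asymp m^{s/2-1}$ this is $O(\log m/\sqrt m)$. Any method that looks only at the two samples has worst-case error $\Omega((m\log m)^{-1/s})$ on the cube.

### 7.2 A continuum of tasks

Suppose that the tasks have hidden positions on a regular grid in $[0,1]^d$, with $W_{t,i}$ comparable to the distance between positions. Then $\kappa$ is a constant, and the $n$ nearest tasks lie within distance $O((n/T)^{1/d})$. Optimizing over $n$ in Theorem 3 gives excess risk
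$$O\big((Tm)^{-1/(s+d)}+\Lambda/\sqrt m\big).$$
The first term is the oracle bound for a learner that knows the positions.

**Discussion.** When $T\le m^{1-2/s}$, the price in (3) is $O((m/\|\alpha\|_2^2)^{-1/s})$ for every $\alpha$. In this range, Theorem 1 matches the lower bound of the Remark for every similarity profile. Not knowing the similarities then costs only a constant factor, even for a polynomial-time learner.

## 8 Conclusion

Wasserstein task similarity can be learned at the pooled sample size, in polynomial time and for all tasks at once, when the pairwise critics share their features. The additive price is dimension-free, and its exponent is optimal under the bipartite planted clique conjecture. The results are theoretical: the running time is a polynomial of high degree, and we have not analysed neural implementations. Our complexity term is that of the full Lipschitz class, so we do not obtain parametric rates for smaller hypothesis families. Extending the method to such families is a natural next step.

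---

## Proof of Theorems 1 and 2

Put $\nu_i=\hat P_i-P_i$. Let $r_t(n)$ be the $n$th smallest of $W_{t,1},\dots,W_{t,T}$, and for $n>0$ let
$$\eta(n)=w(nm)+\sqrt{\frac T{nm}}+\frac\Lambda{\sqrt m}.$$
The function $\eta(n)$ is nonincreasing and $\sqrt n\,\eta(n)$ is nondecreasing. The range of a critic has length at most one, so Hoeffding's inequality applies to critics.

### Theoretical tools

We use the following form of Grothendieck's inequality [Rietz, 1974; Nesterov, 1998]. If $A$ is a real positive semidefinite matrix and the $\psi_a$ are Euclidean vectors of norm at most one, then
$$\sum_{a,b}A_{ab}\langle\psi_a,\psi_b\rangle\le\frac\pi2\max_{s_a\in\{\pm1\}}\sum_{a,b}A_{ab}s_as_b.\tag{6}$$

#### Neighbourhoods and selection

**Lemma 1.** *For each $\alpha\in\Delta^T$, the integer $n=\lceil1/(4\|\alpha\|_2^2)\rceil$ lies in $[T]$ and satisfies $r_t(n)+w(nm)\le2\mathcal E_t(\alpha)$. Moreover, $\min_{n\in[T]}\{r_t(n)+\eta(n)\}\le2\varepsilon_t$.*

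*Proof.* We have $n\le T$ because $\|\alpha\|_2^2\ge1/T$. The $n-1$ tasks nearest to $t$ carry weight at most $\sqrt{n-1}\,\|\alpha\|_2\le1/2$. Hence $\sum_i\alpha_iW_{t,i}\ge r_t(n)/2$. The monotonicity properties give $w(nm)\le2w(m/\|\alpha\|_2^2)$ and $\eta(n)\le2\eta(1/\|\alpha\|_2^2)$. ∎

**Lemma 2** (after Yatracos [1985]). *Given finitely supported distributions $Q_1,\dots,Q_k$ and $m$ fresh observations from $P$, one can choose in polynomial time an index $a$ such that, with probability at least $1-\delta$,*
$$W_1(P,Q_a)\le3\min_bW_1(P,Q_b)+C\sqrt{\log(2k/\delta)/m}.$$

*Proof.* For each pair of candidates, compute by linear programming a critic attaining their distance, and extend it to $\mathcal Z$. Let $\|\mu\|_*$ be the maximum of $|\mu f|$ over these critics. Let $\tilde P$ be the empirical distribution of the fresh observations, and choose $a$ to minimize $\|Q_a-\tilde P\|_*$. For every $b$,
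$$W_1(Q_a,Q_b)=\|Q_a-Q_b\|_*\le2\|Q_b-\tilde P\|_*\le2W_1(Q_b,P)+2\|P-\tilde P\|_* .$$
Bound the last term by Hoeffding's inequality and a union bound, and apply the triangle inequality. ∎

#### Concentration for critics with shared features

**Lemma 3.** *With probability at least $1-\delta/4$, the following holds for all $n\in[T]$ and $I\subseteq[T]$. Let $\Phi:V\to\mathbb R^k$ be any 1-Lipschitz map. For $i\in I$, let $f_i:\mathcal Z\to\mathbb R$ agree with $\langle u_i,\Phi\rangle$ on $V$ and satisfy $\mathrm{Lip}(f_i)\le\|u_i\|_2$. Then*
$$\sum_{i\in I}|\nu_if_i|\le C_0\,\eta(n)\Big(\sum_{i\in I}\mathrm{Lip}(f_i)+\sqrt n\,\Big(\sum_{i\in I}\|u_i\|_2^2\Big)^{1/2}\Big),$$
*where $C_0$ is an absolute constant.*

*Proof.* For each $n$, choose $J$ for which the expression defining $w(nm)$ in (2) is at most $2w(nm)$. Take minimal $2^{-j}$-nets for $0\le j\le J$. Send each $z$ to a nearest point of net $J$, send that point to a nearest point of net $J-1$, and so on, breaking ties in a fixed order. Grouping points by their image at level $j$ gives nested partitions $\mathcal A_j$ that do not depend on the data. We have $\mathcal A_0=\{\mathcal Z\}$. The partition $\mathcal A_j$ has at most $N_j$ cells, each of diameter at most $d_j=2^{2-j}$. Write $A_j(z)$ for the cell containing $z$.

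*One level.* Let $s:\mathcal Z\to\{\pm1\}$ be constant on the cells of $\mathcal A_j$, and let $b\in\mathbb R^T$ be a unit vector. Hoeffding's inequality gives
$$\Pr\Big(\sum_ib_i\nu_is>x\Big)\le e^{-mx^2/2}.$$
Take a union bound over the at most $2^{N_j}$ functions $s$ and a $1/2$-net of the unit sphere of size at most $5^T$. Allow failure probability $\delta2^{-j}/(4T)$ for each $n$ and each $1\le j\le J$. With probability at least $1-\delta/4$, for all $n$, $j$ and $s$,
$$\Big(\sum_{i=1}^T(\nu_is)^2\Big)^{1/2}\le\sigma_j:=C\sqrt{\frac{T+N_j+j+\Lambda}m}.$$
The rest of the proof is deterministic. Apply (6) to the matrix with entries $\sum_i\nu_i(A)\nu_i(A')$, indexed by $A,A'\in\mathcal A_j$. It shows that $\sum_i\|\nu_i\Psi\|_2^2\le\frac\pi2\sigma_j^2$ for every vector-valued $\Psi$ that is constant on these cells and has norm at most one everywhere.

*All levels.* Call $\Psi$ *layered* if $\Psi=\sum_{j=0}^J\Psi_j$, where $\Psi_j$ is constant on the cells of $\mathcal A_j$ and $\|\Psi_j\|_2\le d_{j-1}$ everywhere for $j\ge1$. Since $\nu_i\Psi_0=0$, every layered map satisfies
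$$\Big(\sum_{i=1}^T\|\nu_i\Psi\|_2^2\Big)^{1/2}\le C\sum_{j=1}^J2^{-j}\sigma_j\le C\sqrt n\,\eta(n).\tag{7}$$

*Approximation.* The map $\Phi$ is defined only on $V$, so we round every point to $V$. Choose a representative from $V$ in each cell that meets $V$. Let $j(z)$ be the largest $j\le J$ for which $A_j(z)$ meets $V$. Let $v_j(z)$ be the representative of $A_{\min\{j,j(z)\}}(z)$.

The map $v_j$ is constant on the cells of $\mathcal A_j$. The points $v_j(z)$ and $v_{j-1}(z)$ are either equal or both in $A_{j-1}(z)$. By telescoping, $\Phi\circ v_J$ is layered. So is the function
$$\phi(z)=d_{j(z)}=d_0-\sum_{j=1}^J(d_{j-1}-d_j)\,\mathbf 1\{A_j(z)\cap V\ne\emptyset\}.$$
Since $\rho(z,v_J(z))\le\phi(z)$, we have $|f_i-\langle u_i,\Phi\circ v_J\rangle|\le\mathrm{Lip}(f_i)\,\phi$. Since $\phi=d_J$ on $V$, we have $(\hat P_i+P_i)\phi=2d_J-\nu_i\phi$. Therefore
$$|\nu_if_i|\le\|u_i\|_2\,\|\nu_i(\Phi\circ v_J)\|_2+\|u_i\|_2\,|\nu_i\phi|+2d_J\,\mathrm{Lip}(f_i).$$
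Sum over $i\in I$, and use Cauchy–Schwarz, (7) and $d_J\le8\eta(n)$. ∎

Taking $\Phi=f$ and $u_i=1$ gives, for every critic $f$ and every set $I$ of $n$ tasks,
$$\frac1n\sum_{i\in I}|\nu_if|\le2C_0\,\eta(n).\tag{8}$$

#### Two properties of the critic program

**Lemma 4.** *On the event of Lemma 3, every solution of (4), for every $E$, $n$ and $\theta$, has the following properties. Let $M=\sum_ec_e$.*

*(i) At least $\lceil M/2\rceil$ pairs $e=(t,i)$ have $c_e>0$ and $(P_t-P_i)g_e\ge\theta-68C_0\eta(n)$.*

*(ii) Let $f$ be a critic and let $S,G$ be sets of $n$ tasks each. At most $n^2/16$ pairs $e=(t,i)\in E\cap(S\times G)$ have both $(\hat P_t-\hat P_i)f\ge\theta$ and $c_e<1/2$.*

*Proof.* (i) Let $\Gamma$ be the sum of the $2T$ feature costs in (4). The objective is nonnegative, so $\sqrt n\,\Gamma\le32M$. By feasibility, each $e=(t,i)$ with $c_e>0$ satisfies
$$c_e\big(\theta-(P_t-P_i)g_e\big)_+\le|\nu_t\bar f_e|+|\nu_i\bar f_e|.$$
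In any factorization $f_e=\langle u_e,\Phi\rangle$ with $\Phi$ 1-Lipschitz, we have $\mathrm{Lip}(\bar f_e)=\mathrm{Lip}(f_e)\le\|u_e\|_2$. For each fixed $t$, Lemma 3 therefore gives
$$\sum_{i:(t,i)\in E}|\nu_i\bar f_{t,i}|\le C_0\eta(n)\Big(\sum_{i:(t,i)\in E}c_{t,i}+\sqrt n\,\gamma(f_{t,\cdot})\Big).$$
For each fixed $i$, it gives the same bound for $\sum_t|\nu_t\bar f_{t,i}|$ with the family $f_{\cdot,i}$. Adding all these bounds,
$$\sum_{e:\,c_e>0}c_e\big(\theta-(P_t-P_i)g_e\big)_+\le C_0\eta(n)(2M+\sqrt n\,\Gamma)\le34C_0\eta(n)M.$$
By Markov's inequality, the pairs described in (i) carry mass at least $M/2$. Each carries mass at most one.

(ii) Let $E'$ be the set of these pairs, and assume that it is not empty. For $e\in E'$, replace $(c_e,f_e)$ by $(1,f-f(o))$. The new point is feasible, and $\sum_ec_e$ grows by at least $|E'|/2$.

Consider a family in which $d$ members are replaced. Setting those members to zero does not increase its cost, and adding $d$ copies of $f-f(o)$ increases it by at most $\sqrt d$. Only the families $f_{t,\cdot}$ with $t\in S$ and $f_{\cdot,i}$ with $i\in G$ change. By Cauchy–Schwarz, $\Gamma$ grows by at most $2\sqrt{n|E'|}$. The original point was within $1/4$ of the optimum, so
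$$\frac{|E'|}2-\frac{n\sqrt{|E'|}}{16}\le\frac14\le\frac{|E'|}4 .$$
Hence $|E'|\le n^2/16$. ∎

### Proof in four steps

Work on the event of Lemma 3. Define
$$D_{t,i}=\max_{g\in\mathcal L}|(P_t-P_i)g|.$$
This is a pseudometric on the tasks, and $D\le W$.

**Step 1: retired pairs are separated.** Fix a run $(n,\theta)$. Given block 1 and the folds already used in this run, the critics to be scored are fixed and the next fold is independent of them. A fold has at least $m/(8q)$ observations per task. Over all runs, at most $T^3m^2$ scores are computed. So with probability at least $1-\delta/4$, every score is within $C\sqrt{q\Lambda/m}$ of its population value. Since $q\le9\sqrt{T/n}$,
$$\sqrt{\frac{q\Lambda}m}\le3\Big(\sqrt{\frac T{nm}}\cdot\frac\Lambda{\sqrt m}\Big)^{1/2}\le3\eta(n).$$
By Lemma 4(i), the $\lceil M/2\rceil$ highest scores are at least $\theta-C\eta(n)$. Hence every pair retired in this run satisfies
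$$D_{t,i}\ge\theta-C\eta(n).\tag{9}$$

**Step 2: no two separated groups are missed.** We claim that for every $n\in[T]$, all sets $S,G$ of $n$ tasks each, and every critic $f$,
$$\max_{(t,i)\in S\times G}D_{t,i}\ \ge\ \min_{(t,i)\in S\times G}(P_t-P_i)f-C\eta(n).\tag{10}$$

Let $\tau\le1$ be the minimum on the right. If the algorithm skips $n$, then $m<4q\le36T/n$. In that case $\eta(n)>1/6$ and (10) is trivial. It is also trivial if $\tau-8C_0\eta(n)<1/m$.

Otherwise $\tau>0$, so $S$ and $G$ are disjoint. Let $\theta$ be the largest multiple of $1/m$ not exceeding $\tau-8C_0\eta(n)$. By (8) and Markov's inequality, at least $3n/4$ members $i$ of each of $S$ and $G$ satisfy $|\nu_if|\le4C_0'\eta(n)$, where $C_0'=2C_0$. To leave room for the errors at both ends of a pair, decrease $\theta$ to the largest multiple of $1/m$ not exceeding $\tau-8C_0'\eta(n)$. If this is not positive, (10) is again trivial. Then at least $9n^2/16$ pairs in $S\times G$ satisfy $(\hat P_t-\hat P_i)f\ge\theta$. Call these pairs *good*, and follow the run $(n,\theta)$.

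By Lemma 4(ii), each of the four phases discards at most $n^2/16$ good pairs. Each phase ends with $|E|\le2M\le4|E_0|/q$. After four phases,
$$|E|\le T^2(4/q)^4\le n^2/16.$$
Thus at most $5n^2/16$ good pairs are discarded or left in $E$. Some good pair is retired, and (9) gives (10), since $1/m\le\eta(n)$.

**Step 3: the similarity matrix.** The list $\mathcal L$ is independent of block 3 and has at most $T^3m+1$ members. With probability at least $1-\delta/4$,
$$\max_{t,i}|\hat W_{t,i}-D_{t,i}|\le\xi:=C\sqrt{\Lambda/m}.$$
Together with $D\le W$, this proves the upper bound of Theorem 2.

For the lower bound, fix $t,i$. Let $n_t$ and $n_i$ attain the minimum in Lemma 1 for these two tasks, and let $n=\min\{n_t,n_i\}$. Put $r=r_t(n)+r_i(n)$. Then $r+\eta(n)\le2(\varepsilon_t+\varepsilon_i)$.

Let $S$ and $G$ consist of the $n$ tasks nearest in $W$ to $t$ and to $i$. Let $f$ be a critic with $(P_t-P_i)f=W_{t,i}$. It separates every pair in $S\times G$ by at least $W_{t,i}-r$. By (10), some pair $(t',i')\in S\times G$ has $D_{t',i'}\ge W_{t,i}-r-C\eta(n)$. The triangle inequality for $D$ gives
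$$\hat W_{t,i}\ge D_{t',i'}-r-\xi\ge W_{t,i}-C(\varepsilon_t+\varepsilon_i).$$

**Step 4: the relation coefficients.** Fix $t$ and $n$. Let $r=r_t(n)$, and let $I$ be the support of $\alpha_t^{(n)}$. At least $n$ tasks have $\hat W_{t,i}\le r+\xi$, so every $i\in I$ has $D_{t,i}\le r+2\xi$.

Members of $I$ may still be far from $t$ in $W$. We show that few of them deviate in any one direction. Let $f$ be any critic, and let $b_1\ge\dots\ge b_n$ be the values of $(P_t-P_i)f$ for $i\in I$. For $k\le n$, let $G$ consist of the members of $I$ with the $k$ largest values, and let $S$ consist of the $k$ tasks nearest to $t$ in $W$. On $S\times G$, the critic $f$ separates every pair by at least $b_k-r$, while $D\le2r+2\xi$. By (10),
$$b_k\le3r+2\xi+C\eta(k).$$
Since $\eta(k)\le\sqrt{n/k}\,\eta(n)$, the average of $\eta(1),\dots,\eta(n)$ is at most $2\eta(n)$. Average over $k$, add (8), and take the supremum over $f$:
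$$W_1\big(P_t,\hat P_{\alpha_t^{(n)}}\big)\le3r_t(n)+C\eta(n).$$

These candidates are independent of block 4. Apply Lemma 2 to each task with failure probability $\delta/(4T)$, and then Lemma 1. This gives $W_1(P_t,\hat P_{\hat\alpha_t})\le C\varepsilon_t$. The risk bound follows from (1). The four failure probabilities add up to $\delta$. ∎

## Proof of Theorem 3

The algorithm applies Algorithm 1 to shrinking neighbourhoods of each task. Here $m$ is the full sample size. We may assume $m\ge16$, since the bound is otherwise trivial.

**Step 1: the algorithm.** Fix $t$, and reserve half of each sample. Do the following for every integer $L\ge0$ with $2^{L+4}\le m$.

Cut the other half into disjoint parts of sizes $m_\ell=\lfloor2^{\ell-L-2}m\rfloor$, for $\ell=0,\dots,L$. Set $U_i=0$ for all $i$. At stage $\ell$, put $\Delta=2^{-\ell}$ and $A=\{i:U_i\le2\Delta\}$. Run Algorithm 1 on the tasks in $A$, using part $\ell$, and update
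$$U_i\leftarrow\max\{U_i,\ \hat W_{t,i}-\Delta/8\}\qquad(i\in A).$$
The set $A$ always contains $t$, because $\hat W_{t,t}=0$. Keep the distribution returned for task $t$ at stage $L$ as a candidate. Finally, choose $Q_t$ among these candidates by Lemma 2, using the reserved observations.

At each stage, $A$ depends only on earlier parts. Theorems 1 and 2 therefore apply conditionally to each of the at most $Tm^2$ calls. Give each call failure probability $\delta/(2Tm^2)$, which changes $\Lambda$ by at most a constant factor. Assume from now on that all calls succeed.

**Step 2: the invariant.** Let $a\ge5$ be an absolute integer constant to be chosen, and let $\zeta=2^{1-a}$. Fix $n\in[T]$, write $r_i=r_i(n)$, and put
$$b=w(nm)+(\kappa^a+\Lambda)/\sqrt m.$$
We show that some candidate has error at most $C(r_t+b)$. This is trivial if $r_t+b>\zeta$. Otherwise, let $L\ge0$ be the largest integer with $r_t+b\le\zeta2^{-L}$. Since $b\ge1/\sqrt m$, the algorithm tries this value of $L$.

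We prove by induction that, at the start of each stage,

1. $U_i\le W_{t,i}$ for all $i$;
2. $U_i\ge W_{t,i}/2$ whenever $W_{t,i}>\Delta$ and $r_i\le\zeta W_{t,i}$.

Both statements hold at stage 0.

**Step 3: the active set is small.** The first statement gives $B_t(2\Delta)\subseteq A$. Let $i$ be a member of $A$ farthest from $t$. If $W_{t,i}\le4\Delta$, then $|A|\le\kappa^2|B_t(\Delta)|$.

Otherwise $U_i\le2\Delta<W_{t,i}/2$, so the second statement forces $r_i>\zeta W_{t,i}$. Hence $|B_i(\zeta W_{t,i})|<n\le|B_t(\Delta)|$. Also $A\subseteq B_i(2W_{t,i})$ and $2=2^a\zeta$. In both cases, doubling gives
$$|A|\le\kappa^a|B_t(\Delta)|.$$

Now take any $v\in B_t(\Delta)$ with $r_v\le\zeta\Delta$; the task $t$ is one example. The ball $B_v(\zeta\Delta)$ lies in $A$ and has at least $n$ members. Since $B_t(\Delta)\subseteq B_v(2\Delta)$, we have $|A|\le\kappa^{2a}|B_v(\zeta\Delta)|$. Use weights uniform on this ball in (3), for the call at stage $\ell$. As $m_\ell\ge2^{\ell-L-3}m$, the value of $\varepsilon_v$ for this call is at most
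$$\zeta\Delta+C\,2^{(L-\ell)/2}\,b\le C\zeta\Delta,\tag{11}$$
where $C$ does not depend on $a$.

**Step 4: induction and conclusion.** Choose $a$ large enough. By Theorem 2 and (11), $\hat W_{t,i}\le W_{t,i}+\Delta/8$ for every $i\in A$. So the first statement is preserved.

If $\Delta/2<W_{t,i}\le\Delta$ and $r_i\le\zeta W_{t,i}$, then (11) applies to both $t$ and $i$. Theorem 2 gives $\hat W_{t,i}\ge W_{t,i}-\Delta/8$. After the update, $U_i\ge W_{t,i}-\Delta/4\ge W_{t,i}/2$. No $U_i$ decreases, so the second statement holds at the next stage.

At stage $L$, Theorem 1 and (11) bound the error of the candidate by $C\zeta2^{-L}\le2C(r_t+b)$. This holds for every $n$. Lemma 1, and Lemma 2 with failure probability $\delta/(2T)$ for each task, complete the proof. ∎

## Proof of Theorem 4

Set
$$p=m=\lceil T^{1-\beta}\rceil,\qquad k=\lceil T^{1/2-\beta/8}\rceil,\qquad k'=\lceil\sqrt p\,T^{-\beta/8}\rceil .$$
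We turn a $T\times p$ binary matrix into $T$ tasks. The inputs are the $p$ standard basis vectors of $\mathbb R^p$, the labels are binary, and $K=1$. Then $\rho$ is the discrete metric on $2p$ points, and every predictor with values in $[0,1]$ is 1-Lipschitz. As usual, continuous random variables are generated to polynomially many bits, which changes the law of the output by $o(1)$ in total variation.

**Step 1: Gaussian entries.** Let $\mu=1/\log T$ and let $\varphi$ be the $N(0,1)$ density. Let $\psi$ be the density of $N(\mu,1)$ conditioned on being at most $1/(2\mu)$. For large $T$ we have $\psi\le2\varphi$. Replace each 1 in the matrix by a draw from $\psi$, and each 0 by a draw from $2\varphi-\psi$.

A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\mu,1)$ up to total variation $e^{-\Omega(\log^2T)}$. The total error over all entries is $o(1)$.

**Step 2: a dense signal.** Apply one Haar-distributed orthogonal matrix to all rows. Condition on this matrix and on the planted sets. The rows are then independent, with law $N(0,I)$ if unplanted and $N(\mu v,I)$ if planted. The vector $v$ was drawn uniformly from the sphere of radius $\sqrt{k'}$. With probability $1-o(1)$, it satisfies $\|v\|_\infty\le1$ and $\|v\|_1\ge\sqrt{pk'}/2$.

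**Step 3: labelled samples.** Let $B=\lceil\log^2T\rceil$. Append $B-1$ fresh standard normal variables to each entry, and apply an orthogonal map that sends the first basis vector to $(1,\dots,1)/\sqrt B$. An entry with law $N(u,1)$ becomes $B$ independent copies of $N(u/\sqrt B,1)$.

To draw an observation for task $t$, choose $x\in[p]$ uniformly. Label it 1 exactly when the next unused copy of entry $(t,x)$ is positive. Draw $2m$ observations for each task. With probability $1-o(1)$, no entry runs out of copies.

Up to total variation $o(1)$, the result is a collection of independent samples from $T$ tasks with uniform inputs. An unplanted task has fair labels independent of the input, so every predictor has risk $1/2$ on it. The $k$ planted tasks share one distribution, with label probabilities $\pi_x=\Pr(N(\mu v_x/\sqrt B,1)>0)$. Their optimal risk is $1/2-\Delta_*$, where
$$\Delta_*=\frac1p\sum_x\Big|\pi_x-\frac12\Big|\ge\frac{\mu\|v\|_1}{Cp\sqrt B}\ge T^{-1/4+3\beta/16-o(1)}.$$
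The distance between a planted and an unplanted task is also $\Delta_*$.

**Step 4: the test.** Under either hypothesis, every task belongs to a set of $k$ identical tasks. Weights uniform on this set give
$$\varepsilon_t^\beta\le\sqrt{\frac{2p}{km}}+\frac{(T/k)^{1/2-\beta}+\Lambda}{\sqrt m}=O\big(T^{-1/4+\beta/16}\big).$$
Let $\tau=T^{-1/4+\beta/8}$. Then
$$T^{\beta/20}\varepsilon_t^\beta=o(\tau),\qquad \tau=o(\Delta_*),\qquad \sqrt{\log T/m}=o(\tau).$$

Run the supposed learner on $m$ observations per task, and evaluate its predictors on the other $m$. Declare the matrix planted if some predictor has held-out risk below $1/2-\tau$. By Hoeffding's inequality, all held-out risks are within $o(\tau)$ of the true risks with probability $1-o(1)$. Without planting, all true risks equal $1/2$. With planting, the learner attains risk $1/2-\Delta_*+o(\tau)$ on the planted tasks with probability $1-o(1)$. The test therefore has vanishing error, which contradicts the conjecture.

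Given an estimator of $W$ instead, declare the matrix planted if $\max_{t,i}\hat W_{t,i}>\tau$. The same bounds show that this test has vanishing error. ∎
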